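# Nonsmooth analysis of singular values in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov showed that the subgradients of a function $f\circ\sigma$ of the singular values of a matrix arise by placing subgradients of $f$ on the diagonal of a singular value decomposition. We ask whether this remains true when limiting subgradients are weak limits. For compact operators it does not. We give exact formulae for the regular, limiting, and horizon subdifferentials, for every absolutely symmetric $f$, on the trace class and on each separable symmetrically normed ideal with separable dual. The matrix formula holds at an operator for all $f$ exactly when the operator is injective or has dense range. In contrast, its graphical form needs no correction on the $L^2$ space of a type II factor with separable predual.

**Key words and phrases:** singular values, compact operator, Schatten class, limiting subdifferential, horizon subdifferential, weak convergence, semifinite factor.

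**AMS Subject Classification.** Primary 49J52, 47B10; Secondary 15A18, 46L52.

## 1 Introduction

Let $f$ be invariant under permutations and sign changes of its arguments, and let $\sigma(X)$ list the singular values of a matrix $X$. Lewis and Sendov [10, Theorem 7.1] proved that the limiting subdifferential satisfies

$$\partial(f\circ\sigma)(X)=\Big\{\sum_i w_i\,a_ib_i^* \;:\; w\in\partial f(\sigma(X)),\ X=\sum_i\sigma_i(X)\,a_ib_i^*\Big\}, \tag{1}$$

where $(a_i)$ and $(b_i)$ range over orthonormal families. Their passage from regular to limiting subgradients uses the compactness of the orthogonal group. In infinite dimensions this compactness is lost, and limiting subgradients are defined by weak\* convergence. What becomes of (1)?

It fails already for $-\sigma_1$ at the origin. The limiting subgradients of $f(x)=-\max_j|x_j|$ at $0$ are zero and the signed unit vectors. Those of $-\sigma_1$ turn out to be *all* contractions of rank at most one. A permutation either keeps a coordinate in view or sends it to infinity, whereas a rotation can send away any fraction of a singular vector.

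Our main result, Theorem 5.1, shows that two changes repair the formula. First, infinitely many zeros are adjoined to the nonzero singular values of $X$. Second, the entries of a subgradient of $f$ in those positions give only *upper bounds* for the singular values of an operator from $\ker X$ to $\ker X^*$. The theorem covers all Schatten classes, including the trace class and the compact operators. It assumes no convexity or semicontinuity.

We then determine the operators at which (1) survives. For the reflexive Schatten classes we also identify all sets that occur as the subdifferential of a Lipschitz singular value function at the origin. Finally, we show that the graphical form of (1) holds on the $L^2$ space of a type II factor, so weak convergence alone does not destroy it.

Formula (1) descends from the eigenvalue formula of Lewis [9]. Drusvyatskiy and Paquette [5] simplified the eigenvalue proof, and Bùi, Bùi and Clason [4] gave an abstract framework for such results. These works are finite-dimensional. The closest infinite-dimensional work known to us concerns convex functions: Borwein, Read, Lewis and Zhu [2] treat spectral functions of compact self-adjoint operators, and Arazy [1] treats norms.

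Section 4 adapts two ideas of [10], the commutation relations and the use of sums of largest singular values. The rotation in Section 5 is the device behind Halmos's theorem that contractions are weak limits of unitaries [8]. Lemma 7.2 is a signed version of an approximation theorem of Brown [3].

## 2 The limiting subdifferential

Let $F$ be an extended-real-valued function on a Banach space, finite at the point $x$.

**Definition 2.1 (Regular Subgradient)** A continuous real-linear functional $y$ belongs to $\hat\partial F(x)$ if, for each $\epsilon>0$,
$$F(x+z)\ge F(x)+\langle y,z\rangle-\epsilon\|z\|\quad\text{for all sufficiently small } z.$$

**Definition 2.2 (Limiting and Horizon Subgradients)** Suppose that $x^r\to x$ in norm, $F(x^r)\to F(x)$, and $y^r\in t_r\hat\partial F(x^r)$ converges weak\* to $y$. If every $t_r$ equals $1$, we write $y\in\partial F(x)$. If $t_r\downarrow0$, we write $y\in\partial^\infty F(x)$.

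For lower semicontinuous functions on Asplund spaces these are the usual constructions [12, Chapter 2]. We consider subdifferentials only at points where the function is finite.

## 3 Singular values

Let $E$ be a real Banach sequence space in which the unit vectors $e^j$ have norm one and span a dense subspace. Suppose its norm is invariant under permutations and sign changes. We make the following standing assumption.

**(A)** *Either the finitely supported sequences are dense in $E^*$ (equivalently, $E^*$ is separable), or $E=\ell_1$.*

Thus $c_0$ and all the spaces $\ell_p$, $1\le p<\infty$, are allowed. The decreasing rearrangement of a bounded family $w$ is
$$\hat w_j=\inf_{|J|<j}\ \sup_{i\notin J}|w_i|,\qquad j=1,2,\dots,$$
where an empty supremum is zero. We call $f:E\to[-\infty,+\infty]$ *absolutely symmetric* if $f(x)=f(\hat x)$ for all $x$. We may then index sequences by any countably infinite set. Relabelling a point and a subgradient in the same way, or changing the same signs in both, preserves the subgradient relation.

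Let $H$ be a separable infinite-dimensional Hilbert space, real or complex. For a bounded operator $T$, let $\sigma_j(T)$ be its distance in operator norm from the operators of rank less than $j$. The ideal $\mathcal C_E$ consists of the compact operators $X$ with $\sigma(X)\in E$, normed by $\|\sigma(X)\|$. A *singular value function* is a function $F=f\circ\sigma$ on $\mathcal C_E$ with $f$ absolutely symmetric. The letters $F$ and $f$ are always related in this way.

We use the following standard facts [7, 11, 13].

* The finite-rank operators are dense in $\mathcal C_E$. Its dual consists of the bounded operators $Y$ with $\sigma(Y)\in E^*$, normed by $\|\sigma(Y)\|_{E^*}$, under the pairing $\langle Y,X\rangle=\operatorname{Re}\operatorname{tr}Y^*X$. A sequence converges weak\* exactly when it is bounded and converges in the weak operator topology.
* The inequalities of von Neumann and of Mirsky and Markus hold:
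$$\langle Y,X\rangle\le\langle\sigma(Y),\sigma(X)\rangle,\qquad \|\sigma(W)-\sigma(X)\|\le\|W-X\|. \tag{2}$$
* For $s\ge0$, we have $\sigma_j(T)>s$ exactly when the spectral subspace of $|T|$ for $(s,\infty)$ has dimension at least $j$. Likewise, $\hat w_j>s$ exactly when at least $j$ entries of $|w|$ exceed $s$. Hence $\sigma(A\oplus B)$ is the decreasing rearrangement of $(\sigma(A),\sigma(B))$.
* The number $\sigma_j(T)$ is the supremum of $\sigma_j(PTQ)$ over finite-rank orthogonal projections $P,Q$. Hence $\sigma_j$ is lower semicontinuous in the weak operator topology.

For $X\in\mathcal C_E$ put
$$I=\{i:\sigma_i(X)>0\},\qquad I_k=I\cap\{1,\dots,k\},\qquad x=(\sigma_i(X))_{i\in I}.$$
A *frame* of $X$ is a pair of orthonormal families $(u_i)_{i\in I}$, $(v_i)_{i\in I}$ with $X=\sum_I x_iu_iv_i^*$. The operators acting from $\ker X$ to $\ker X^*$ form the space
$$K(X)=\{C\text{ bounded}: X^*C=0,\ CX^*=0\}.$$

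The *padded singular value vector* is $\sigma^\circ(X)=(x,0)$, indexed by the disjoint union $I\sqcup\mathbb N$. We call the indices in the second part *slots*. If $X$ has finite rank, $\sigma^\circ(X)$ is simply $\sigma(X)$.

**Definition 3.1 (Lift)** For $(y,\eta)\in E^*$, with $y$ indexed by $I$, let $\mathcal L_X(y,\eta)$ be the set of operators
$$Y=\sum_{i\in I}y_i\,u_iv_i^*+C, \tag{3}$$
where $(u_i),(v_i)$ is a frame of $X$, $C\in K(X)$, and $\sigma_j(C)\le\hat\eta_j$ for all $j$. The lift of a set is the union of the lifts of its elements.

Sums such as (3) converge strongly. We need two lemmas about the first inequality in (2).

**Lemma 3.2 (Approximate Attainment)** *Let $T\in\mathcal C_E^*$ act between two infinite-dimensional closed subspaces, and let $\zeta\in E$. The supremum of $\langle T,Q\rangle$, over operators $Q$ between the same subspaces with $\sigma(Q)=\hat\zeta$, is $\langle\sigma(T),\hat\zeta\rangle$. Similarly, for $\eta\in E^*$, the supremum of $\langle\eta,\xi\rangle$ over $\hat\xi=\hat\zeta$ is $\langle\hat\eta,\hat\zeta\rangle$.*

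*Proof.* The upper bounds follow from (2). Fix $k$ and $0<\epsilon<1$, and take the polar decomposition $T=V|T|$. For those $j\le k$ with $\sigma_j(T)>0$, successively choose orthonormal vectors $b_j$ in the spectral subspaces of $|T|$ for $((1-\epsilon)\sigma_j(T),\infty)$. With $a_j=Vb_j$ we have $\langle T,a_jb_j^*\rangle\ge(1-\epsilon)\sigma_j(T)$.

Extend both families to infinite orthonormal sequences in the given subspaces, choosing signs so that all remaining pairings are nonnegative. Take $Q=\sum\hat\zeta_ja_jb_j^*$, and let $k\to\infty$ and $\epsilon\to0$. For sequences, use signed unit vectors. ■

**Lemma 3.3 (Largest Singular Values)** *Let $S_k=\sigma_1+\dots+\sigma_k$. Given a frame of $X$ and $k\in I$, the remainder*
$$R_k(Z)=S_k(X+Z)-S_k(X)-\Big\langle\sum_{i\le k}u_iv_i^*,Z\Big\rangle$$
*is nonnegative. If $\sigma_k(X)>\sigma_{k+1}(X)$, it is $o(\|Z\|)$.*

*Proof.* Nonnegativity follows from (2). Suppose there is a gap. Choose a continuous function $\phi$ that vanishes near $[0,\sigma_{k+1}(X)^2]$ and equals $t^{-1/2}$ near $[\sigma_k(X)^2,\infty)$. The map $G(W)=W\phi(W^*W)$ is continuous in operator norm. For $W$ near $X$, it is the sum of the first $k$ rank-one terms of a frame of $W$. Thus $\langle G(W),W\rangle=S_k(W)$ and $\langle G(W),X\rangle\le S_k(X)$. Consequently
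$$R_k(Z)\le\langle G(X+Z)-G(X),Z\rangle\le2k\,\|G(X+Z)-G(X)\|_{\rm op}\|Z\|=o(\|Z\|).\qquad■$$

## 4 Regular subgradients

**Lemma 4.1 (Simultaneous Diagonalization)** *Every $Y\in\hat\partial F(X)$ has the form (3) for some frame of $X$, some real numbers $y_i$, and some $C\in K(X)$.*

*Proof.* If $A$ is skew-adjoint of finite rank, then $F$ is constant along the curves $e^{tA}X$ and $Xe^{tA}$. Therefore $\langle Y,AX\rangle=\langle Y,XA\rangle=0$. Since $A$ is arbitrary,
$$XY^*=YX^*,\qquad X^*Y=Y^*X. \tag{4}$$
It follows that $YX^*X=XY^*X=XX^*Y$. Thus $Y$ maps each eigenspace of $X^*X$ into the corresponding eigenspace of $XX^*$, and in particular maps $\ker X$ into $\ker X^*$.

For $s>0$, the self-adjoint operator $X^*Y$ preserves the finite-dimensional space $\ker(X^*X-s^2)$. Choose an orthonormal basis there with $X^*Yv_i=sy_iv_i$, and set $u_i=Xv_i/s$. Applying $X$ gives $Yv_i=y_iu_i$. These vectors form the required frame. ■

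In the next proposition we allow fewer slots than in $\sigma^\circ(X)$.

**Proposition 4.2 (Lifting)** *Let $J$ be a countable set, possibly finite or empty, with $I\sqcup J$ infinite. If $(y,\eta)\in\hat\partial f(x,0)$ on the index set $I\sqcup J$, then $\mathcal L_X(y,\eta)\subset\hat\partial F(X)$.*

*Proof.* Take $Y\in\mathcal L_X(y,\eta)$ in the form (3). By permuting $y$ and the frame together, we may assume that $y$ is nonincreasing on each block of equal singular values.

We first find a number $L\ge0$ and a sequence $m\in E^*$, equal to $L$ on $I$, with three properties. Here $y'$ denotes $y-L$ on $I$, extended by zero.

(a) The operator $N=L\sum_Iu_iv_i^*+C$ satisfies $\sigma(N)\le m$.

(b) The truncations of $y'$ converge to $y'$ in $E^*$.

(c) $F(X+Z)\ge F(X)+\langle m+y',\sigma(X+Z)-\sigma(X)\rangle+o(\|Z\|)$.

**Case I. Finite rank $\rho$.** Put $L=\hat\eta_1$, and let $m$ consist of $\rho$ copies of $L$ followed by $\hat\eta$. Properties (a) and (b) are immediate.

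Let $z$ consist of the first $\rho$ singular values of $X+Z$. Let $\zeta$ be any signed arrangement of the others on the infinite set $J$. Then $f(z,\zeta)=F(X+Z)$, and $\|(z-x,\zeta)\|\le\|Z\|$ by (2). Apply the subgradient inequality at $(z,\zeta)$ and take the supremum over $\zeta$. Lemma 3.2 gives (c).

**Case II. Infinite rank.** Fix $\epsilon>0$. Three operations on $(x,0)$ leave $f$ unchanged: exchanging $x_i$ with a smaller entry $x_j$, changing the sign of $x_i$, and moving $x_i$ with either sign to a slot $l\in J$. The displacements have norms at most $2(x_i-x_j)$, $2x_i$ and $2x_i$, respectively. For all large $i$, the subgradient inequality therefore yields
$$y_j\le y_i+2\epsilon,\qquad y_i\ge-\epsilon,\qquad|\eta_l|\le y_i+2\epsilon .$$
Hence $y_i$ converges to a limit $L\ge\hat\eta_1\ge0$. By (A), $L=0$ unless $E=\ell_1$. In either case $m=(L,L,\dots)$ lies in $E^*$, and (a) and (b) hold. The subgradient inequality at $(\sigma(X+Z),0)$, together with (2), gives (c).

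We now finish both cases. Since $\langle N,X\rangle=\langle m,\sigma(X)\rangle$, property (a) and (2) give
$$\langle m,\sigma(X+Z)-\sigma(X)\rangle\ge\langle N,Z\rangle. \tag{5}$$
Given $\epsilon>0$, use (b) to truncate $y'$ at the end $k$ of a block, obtaining $y''$ with $\|y'-y''\|\le\epsilon$. Summation by parts shows that
$$\langle y'',\sigma(X+Z)-\sigma(X)\rangle-\Big\langle\sum_{i\le k}y_i''u_iv_i^*,Z\Big\rangle=\sum_{i\le k}(y''_i-y''_{i+1})R_i(Z).$$
A coefficient on the right can be negative only if $\sigma_i(X)>\sigma_{i+1}(X)$. By Lemma 3.3, the sum is at least $-\epsilon\|Z\|$ for small $Z$. Passing from $y''$ to $y'$ changes the left side by at most $2\epsilon\|Z\|$. Thus, for small $Z$,
$$\langle y',\sigma(X+Z)-\sigma(X)\rangle\ge\langle Y-N,Z\rangle-3\epsilon\|Z\|.$$
Add this to (5) and use (c). ■

**Corollary 4.3 (Diagonal Subgradients)** *If $w\in\hat\partial f(z)$ and $(a_l),(b_l)$ are orthonormal families, then $\sum w_la_lb_l^*\in\hat\partial F(\sum z_la_lb_l^*)$.*

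*Proof.* Absorb the signs of $z$ into $w$ and the vectors $a_l$, and order the nonzero entries of $z$. Apply Proposition 4.2 with $J$ the zero set of $z$. ■

**Proposition 4.4 (Restriction)** *If $Y\in\hat\partial F(X)$ is written as in Lemma 4.1, then $(y,\sigma(C))\in\hat\partial f(\sigma^\circ(X))$.*

*Proof.* The family $(y,\sigma(C))$ has rearrangement $\sigma(Y)$, so it belongs to $E^*$. Fix $(z,\zeta)\in E$ and put
$$X_k=\sum_{I_k}x_iu_iv_i^*,\qquad T_k=Y-\sum_{I_k}y_iu_iv_i^*.$$
Then $T_k\in K(X_k)$ and $\sigma(T_k)\ge\sigma(C)$. Both $\ker X_k$ and $\ker X_k^*$ are infinite-dimensional. Lemma 3.2 therefore supplies $Q_k\in K(X_k)$, whose singular values rearrange the entries of $(z,\zeta)$ outside $I_k$, such that
$$\langle T_k,Q_k\rangle\ge\langle\sigma(T_k),\sigma(Q_k)\rangle-\tfrac1k\ge\langle\sigma(C),\zeta\rangle-\tfrac1k .$$

Let $W_k=\sum_{I_k}z_iu_iv_i^*+Q_k$. Then $F(W_k)=f(z,\zeta)$ and $\|W_k-X_k\|=\|(z-x1_{I_k},\zeta)\|$. Since $X_k\to X$, we obtain
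$$\|W_k-X\|\to\|(z-x,\zeta)\|,\qquad\liminf_k\,\langle Y,W_k-X\rangle\ge\langle y,z-x\rangle+\langle\sigma(C),\zeta\rangle .$$
Thus the inequality of Definition 2.1 for $F$, on an open ball, implies the corresponding inequality for $f$ on the ball of the same radius. ■

## 5 The main result

**Theorem 5.1 (Subgradients)** *Let $E$ satisfy (A), let $f$ be absolutely symmetric, and let $f\circ\sigma$ be finite at $X\in\mathcal C_E$. Then*
$$\partial(f\circ\sigma)(X)=\mathcal L_X\big(\partial f(\sigma^\circ(X))\big). \tag{6}$$
*Explicitly, the limiting subgradients are the operators $\sum_Iy_iu_iv_i^*+C$, where $(u_i),(v_i)$ is a frame of $X$ and*
$$(y,\eta)\in\partial f(\sigma^\circ(X)),\qquad C\in K(X),\qquad\sigma_j(C)\le\hat\eta_j\ \text{ for all }j.$$
*Formula (6) also holds with $\hat\partial$, or with $\partial^\infty$, on both sides.*

*Proof.* Section 4 proves the regular case. We treat the other two together, with $t_r$ as in Definition 2.2. Write $\delta_k=\|x-x1_{I_k}\|$, so that $\delta_k\to0$.

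**Part I. Every lift is a subgradient.** Suppose that $z^r\to(x,0)$, $f(z^r)\to F(X)$, and $w^r\in t_r\hat\partial f(z^r)$ converges weak\* to $(y,\eta)$. Let $Y\in\mathcal L_X(y,\eta)$ have the form (3).

Take finite-rank projections $P_k$ increasing to the projection onto $\ker X^*$. For fixed $k$, write a singular value decomposition
$$C_k:=(1-\tfrac1k)P_kC=\sum_{j\le d}c_j\,\alpha_j\beta_j^*,\qquad c_j>0 .$$
Here $\alpha_j\in\ker X^*$, $\beta_j\in\ker X$ and $c_j<\hat\eta_j$. We can therefore choose distinct slots $n_1,\dots,n_d$ with $|\eta_{n_j}|>c_j$. Set $\theta_j=c_j/\eta_{n_j}$.

Let $H_k$ be spanned by the first $k$ vectors of a fixed orthonormal basis of $H$, the $u_i,v_i$ with $i\in I_k$, and the $\alpha_j,\beta_j$. Choose an orthonormal family $(g_l)$ in $H_k^\perp$, indexed by $I\sqcup\mathbb N$, and define
$$(a_l,b_l)=\begin{cases}(u_l,v_l)&\text{if }l\in I_k,\\[2pt] \big(\theta_j\alpha_j+\sqrt{1-\theta_j^2}\,g_l,\ \beta_j\big)&\text{if }l=n_j,\\[2pt] (g_l,g_l)&\text{otherwise.}\end{cases}$$
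Both families are orthonormal, so $D_kw=\sum w_la_lb_l^*$ defines an isometry on $E$ and on $E^*$. If $\Pi_k$ is the projection onto $H_k$, then
$$\Pi_k(D_kw)\Pi_k=\sum_{I_k}w_iu_iv_i^*+\sum_{j\le d}\theta_jw_{n_j}\alpha_j\beta_j^*.$$
This depends on finitely many entries of $w$. Hence there are increasing indices $r=r(k)$ for which $Y_k=D_kw^r$ satisfies
$$\Big\|\Pi_kY_k\Pi_k-\sum_{I_k}y_iu_iv_i^*-C_k\Big\|_{\rm op}\le\tfrac1k .$$
The sequence $Y_k$ is bounded, and $\Pi_k$ tends strongly to the identity. Thus $Y_k\to Y$ weak\*.

The points $X_k=D_kz^r$ satisfy $F(X_k)=f(z^r)$ and
$$\|X_k-X\|\le\|z^r-(x,0)\|+2\delta_k\to0 .$$
Corollary 4.3 gives $Y_k\in t_r\hat\partial F(X_k)$, as required.

**Part II. Every subgradient is a lift.** Suppose that $X_r\to X$, $F(X_r)\to F(X)$, and $Y_r\in t_r\hat\partial F(X_r)$ converges weak\* to $Y$. By Lemma 4.1 and Proposition 4.4, there are frames of $X_r$ with
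$$Y_r=\sum_iy_i^r\,u_i^r(v_i^r)^*+C_r,\qquad w^r:=(y^r,\sigma(C_r))\in t_r\hat\partial f(\sigma^\circ(X_r)).$$
The norms $\|w^r\|=\|Y_r\|$ are bounded.

Fix $i\in I$. For large $r$ we have $u_i^r=X_rv_i^r/\sigma_i(X_r)$ and $v_i^r=X_r^*u_i^r/\sigma_i(X_r)$. Since $X$ is compact and $X_r\to X$, both sequences are relatively compact in norm. After a diagonal extraction, $u_i^r\to u_i$, $v_i^r\to v_i$ and $y_i^r\to y_i$ for every $i\in I$.

The limits form a frame of $X$, because
$$\Big\|X-\sum_{i\le k}x_iu_iv_i^*\Big\|_{\rm op}=\lim_r\sigma_{k+1}(X_r)=\sigma_{k+1}(X)\qquad(k\in I).$$
Moreover, $Yv_i=y_iu_i$ and $Y^*u_i=y_iv_i$. Thus $Y$ has the form (3) with $C\in K(X)$. It remains to find $\eta$.

For fixed $k$, the operators $T_{r,k}=Y_r-\sum_{I_k}y_i^ru_i^r(v_i^r)^*$ converge in the weak operator topology to an operator having $C$ as a direct summand. By lower semicontinuity, we can choose increasing indices $r=r(k)$ with
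$$\sigma_j(T_{r,k})>\sigma_j(C)-\tfrac1k\qquad(j\le k).$$
The entries of $w^r$ outside $I_k$ have rearrangement $\sigma(T_{r,k})$. Hence there are distinct indices $n_1,\dots,n_k$ outside $I_k$ with $|w^r_{n_j}|>\sigma_j(C)-1/k$.

Relabel $\sigma^\circ(X_r)$ and $w^r$ by a bijection onto $I\sqcup\mathbb N$ that fixes $I_k$ and sends $n_j$ to the $j$th slot. Call the results $z^k$ and $\tilde w^k$. Then $\tilde w^k\in t_r\hat\partial f(z^k)$ and $f(z^k)=F(X_r)$. Estimating separately on $I_k$ and its complement, (2) gives
$$\|z^k-(x,0)\|\le2\|X_r-X\|+2\delta_k\to0.$$
A subsequence of $\tilde w^k$ converges weak\*. Its limit is a subgradient $(y,\eta)$ of the required kind, and $|\eta_j|\ge\sigma_j(C)$ for all $j$. Therefore $\hat\eta\ge\sigma(C)$. ■

**Corollary 5.2 (Validity of the Matrix Formula)** *Under (A), the following properties of $X\in\mathcal C_E$ are equivalent:*

*(i) $X$ is injective or has dense range;*

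*(ii) formula (1) holds at $X$ for every absolutely symmetric $f$ finite at $\sigma(X)$;*

*(iii) formula (1) holds at $X$ for every Lipschitz absolutely symmetric $f$.*

*Proof.* Property (i) means that $K(X)=\{0\}$, and it forces $I=\mathbb N$. To deduce (ii) from (6), we need to show that $\partial f(x)$ is the set of first components of $\partial f(x,0)$. Relabel the $r$th term of an approximating sequence by a bijection between $\mathbb N$ and $\mathbb N\sqcup\mathbb N$ that fixes $I_r$. This increases its distance from the base point by at most $2\delta_r$. Passing to a weak\* convergent subsequence of the subgradients proves each inclusion.

Clearly (ii) implies (iii). Suppose now that (i) fails.

If $X$ has finite rank $\rho$, take $f(z)=-\hat z_{\rho+1}$. Near $\sigma(X)$ this is the concave function $-\max_{j>\rho}|z_j|$. At each point it has a supergradient $\pm e^j$, and any regular subgradient must equal that vector. Each $\pm e^j$ with $j>\rho$ occurs as a gradient arbitrarily near $\sigma(X)$. Hence $\partial f(\sigma(X))=\{0\}\cup\{\pm e^j:j>\rho\}$, and (6) gives
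$$\partial(-\sigma_{\rho+1})(X)=\{C\in K(X):\operatorname{rank}C\le1,\ \|C\|_{\rm op}\le1\}. \tag{7}$$
Formula (1) produces only operators of norm $0$ or $1$.

If $X$ has infinite rank, choose disjoint intervals $[s_k-d_k,s_k+d_k]\subset(0,\infty)$, with $d_k>0$ and $s_k\to0$, that contain no singular value of $X$. Define
$$f(z)=\sup_{j,k}\big(d_k-\big||z_j|-s_k\big|\big)_+ .$$
This function is absolutely symmetric and Lipschitz, and $\sigma(X)$ minimizes it. For each $i$, it is independent of $z_i$ on some neighbourhood of $\sigma(X)$. Hence $\partial f(\sigma(X))=\{0\}$.

On the other hand, $f$ has gradient $(0,e^1)$ at $(x,te^1)$ whenever $s_k-d_k<t<s_k$. So $(0,e^1)\in\partial f(\sigma^\circ(X))$. By (6), $\partial F(X)$ contains every rank-one contraction in the nonzero space $K(X)$. ■

**Note 5.3** The last example also shows that the chain rule inclusion
$$\partial(f\circ\sigma)(X)\subset\bigcup\{\partial\langle y,\sigma(\cdot)\rangle(X):y\in\partial f(\sigma(X))\},$$
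discussed for matrices in the introduction of [10], can fail for compact operators even when $f$ is Lipschitz.

## 6 Subdifferentials at the origin

For matrices, $\partial F(0)$ is invariant under multiplication on either side by orthogonal matrices. By Theorem 5.1, in infinite dimensions it is invariant under multiplication by all contractions. On the reflexive Schatten classes this is the only algebraic restriction.

**Theorem 6.1 (Realization)** *Let $E=\ell_p$ with $1<p<\infty$. A set $\mathcal K\subset\mathcal C_E^*$ equals $\partial F(0)$ for some Lipschitz singular value function $F$ if and only if it is nonempty, weakly compact, and satisfies $A\mathcal KB\subset\mathcal K$ for all contractions $A,B$.*

*Proof.* Suppose $F$ is Lipschitz. Its regular subgradients are uniformly bounded, and they exist on a dense set because the space is reflexive [12, Chapter 2]. Hence $\partial F(0)$ is nonempty and bounded. The weak topology is metrizable on bounded sets, so a diagonal argument shows that $\partial F(0)$ is weakly closed. Invariance follows from (6).

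Conversely, let $\mathcal K$ have the stated properties. It contains the finite-rank compressions of its elements. We may therefore choose finite-rank operators $C_k\in\mathcal K$ such that every element of $\mathcal K$ is the norm limit of a subsequence.

Let $\chi_k:\mathbb R\to[0,1]$ be smooth, compactly supported in $(2^{-k-1},2^{-k})$, and equal to $1$ near some point $r_k$. Choose $\epsilon_k>0$ with $\epsilon_k\|\chi_k'\|_\infty\le1/k$. Define
$$G_k(X)=-\langle\sigma(C_k),\sigma(X)\rangle,\qquad F(X)=\sum_k\chi_k(\|X\|)\,\epsilon_k\tanh\big(G_k(X)/\epsilon_k\big).$$
The summands are uniformly Lipschitz and have disjoint supports. Thus $F$ is a Lipschitz singular value function.

Suppose $2^{-k-1}<\|X\|\le2^{-k}$. Using singular vectors of $X$, choose $D$ with $\sigma(D)=\sigma(C_k)$ and $\langle D,X\rangle=G_k(X)$. By (2), $G_k\le\langle D,\cdot\rangle$ everywhere. Hence, for some $\lambda\in[0,1]$,
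$$F(X+Z)-F(X)\le\lambda\langle D,Z\rangle+\tfrac1k\|Z\|+o(\|Z\|).$$
Every regular subgradient at $X$ is therefore within $1/k$ of $\lambda D$, which lies in $\mathcal K$. Since $F\le0=F(0)$, the only possible regular subgradient at the origin is $0\in\mathcal K$. Weak closedness now gives $\partial F(0)\subset\mathcal K$.

For the other inclusion, write $C_k=-\sum_j\sigma_j(C_k)a_jb_j^*$ with infinite orthonormal sequences. Let $X_k=\sum_js_ja_jb_j^*$, where $s$ is positive and strictly decreasing with $\|s\|_p=r_k$. Because $p<\infty$, we can take $s_1$ so small that $|G_k(X_k)|\le\epsilon_k/k$. By Lemma 3.3, $G_k$ has Fréchet derivative $C_k$ at $X_k$. Thus $F$ has derivative $\lambda_kC_k$ there, with $\lambda_k\to1$. Since $X_k\to0$, we obtain $\mathcal K\subset\partial F(0)$. ■

## 7 Continuous singular values

Let $M$ be a type II factor with separable predual and trace $\tau$, where $\tau(1)\in\{1,\infty\}$. Put $\Omega=(0,\tau(1))$, and give $L^2(M)$ the inner product $\operatorname{Re}\tau(Y^*X)$. Each $X\in L^2(M)$ has a generalized singular value function $\sigma(X)$ in the real space $L^2(\Omega)$. We refer to [6, 14] for background. As before, $F=f\circ\sigma$, where $f(x)$ depends only on the decreasing rearrangement $\hat x$ of $|x|$.

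A *diagonal map* has the form $Dx=U\pi(x)$. Here $\pi:L^\infty(\Omega)\to M$ is a normal trace-preserving \*-homomorphism, and $U\in M$ satisfies $U^*U=\pi(1)$. Such a map extends to an isometry of $L^2(\Omega)$ into $L^2(M)$, and $F(Dx)=f(x)$.

**Lemma 7.1** *If $X,Y\in L^2(M)$ satisfy (4), then both lie in the range of one diagonal map.*

*Proof.* We compute in the algebra of $\tau$-measurable operators. As in Lemma 4.1, $YX^*X=XX^*Y$. Passing to resolvents gives $Yg(|X|)=g(|X^*|)Y$ for all bounded Borel functions $g$.

Write $X=V|X|$, $s=V^*V$ and $B=V^*Y$. Then $B=sBs$, and $B$ commutes with the spectral projections of $|X|$. Since $|X|B=X^*Y$ is self-adjoint, so is $B$. Let $W|C|$ be the polar decomposition of $C=Y(1-s)=(1-VV^*)Y$. Then $U=V+W$ is a partial isometry, and
$$X=U|X|,\qquad Y=U(B+|C|).$$
If $U^*U$ has finite trace, extend $U$ to a unitary. In all cases $e=U^*U$ then has trace $\tau(1)$.

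The self-adjoint operators $|X|$ and $B+|C|$ commute and are square integrable. Hence $e$ is a countable sum of finite-trace projections commuting with both. Take a maximal abelian subalgebra of $eMe$ containing these projections and the spectral projections of both operators. It is diffuse, has separable predual, and carries a semifinite trace of total mass $\tau(1)$. It is therefore isomorphic to $L^\infty(\Omega)$ with its trace. ■

A *symmetry* of $L^2(\Omega)$ will mean an invertible measure-preserving change of variable followed by multiplication by a function with values $\pm1$. Symmetries preserve $f$ and the subgradient relation.

**Lemma 7.2** *For any diagonal maps $D,D'$ there are symmetries $T_k$ such that $\langle T_kz,h\rangle\to\langle D'z,Dh\rangle$ for all $z,h\in L^2(\Omega)$. In particular, $\|T_kz-h\|\to\|D'z-Dh\|$.*

*Proof.* Divide $\Omega\cap(0,k)$ into intervals of length $2^{-k}$, with indicators $1_i$. Put $a_{ij}=2^k\langle D1_i,D'1_j\rangle$. The operator $D1_i$ has trace norm $2^{-k}$, and $D'(\sum_j\pm1_j)$ is a contraction. Thus $\sum_j|a_{ij}|\le1$, and likewise $\sum_i|a_{ij}|\le1$.

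The matrix $(|a_{ij}|)$ is therefore dominated by a doubly stochastic matrix. By Birkhoff's theorem, $(a_{ij})$ is a convex combination $\sum\lambda_lP_l$ of signed permutation matrices. Cut every interval into pieces in the proportions $\lambda_l$. Let $T_k$ act on the $l$th pieces according to $P_l$, and as the identity outside $(0,k)$.

Then $\langle T_kz,h\rangle=\langle D'z,Dh\rangle$ on the span of the $1_i$. These spans increase to a dense subspace, which proves the first claim. Expanding squared norms gives the second. ■

**Theorem 7.3 (Subdifferential Graphs)** *On $L^2(M)$, we have $Y\in\partial F(X)$ if and only if $(X,Y)=(Dx,Dy)$ for some diagonal map $D$ and some $y\in\partial f(x)$. The same holds for $\hat\partial$ and $\partial^\infty$.*

*Proof.* Let $y\in\hat\partial f(x)$. By Lemma 7.1, any $W\in L^2(M)$ has the form $D'z$. The points $T_kz$ from Lemma 7.2 satisfy
$$f(T_kz)=F(W),\qquad\|T_kz-x\|\to\|W-Dx\|,\qquad\langle y,T_kz-x\rangle\to\langle Dy,W-Dx\rangle.$$
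Hence $Dy\in\hat\partial F(Dx)$. Applying $D$ to approximating sequences proves sufficiency in the other two cases.

Conversely, a regular subgradient $Y$ at $X$ is orthogonal to $AX$ and $XA$ for all skew-adjoint $A\in M$. This is equivalent to (4), so Lemma 7.1 gives $(X,Y)=(Dx,Dy)$. Restricting $F$ to the range of $D$ shows that $y\in\hat\partial f(x)$.

Now let $(X_r,Y_r)$ approximate $(X,Y)$ as in Definition 2.2. Write $(X_r,Y_r)=(D_rx^r,D_ry^r)$ with $y^r\in t_r\hat\partial f(x^r)$. The orthogonality relations pass to the limit, so again $(X,Y)=(Dx,Dy)$ for some $D$.

Fix a dense sequence $(h_j)$ in $L^2(\Omega)$. Lemma 7.2 provides symmetries $T_r$ with
$$\|T_rx^r-x\|\le\|X_r-X\|+\tfrac1r,\qquad|\langle T_ry^r,h_j\rangle-\langle Y_r,Dh_j\rangle|\le\tfrac1r\quad(j\le r).$$
Thus $T_rx^r\to x$ in norm, and the bounded sequence $T_ry^r$ converges weakly to $y$. Finally, $f(T_rx^r)=F(X_r)$ and $T_ry^r\in t_r\hat\partial f(T_rx^r)$. So $y$ is a subgradient of the required kind. ■

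**Note 7.4** For matrices, the assertion of Theorem 7.3 is [10, Corollary 7.7]; the complex case is noted in Section 3 of that paper. For Hilbert–Schmidt operators it is false, by (7) with $X=0$. Thus, among semifinite factors with separable predual, type $\mathrm I_\infty$ is the only one on whose $L^2$ space the graphical formula fails.

## References

[1] J. ARAZY. On the geometry of the unit ball of unitary matrix spaces. *Integral Equations and Operator Theory*, 4:151–171, 1981.

[2] J.M. BORWEIN, J. READ, A.S. LEWIS, and Q.J. ZHU. Convex spectral functions of compact operators. *Journal of Nonlinear and Convex Analysis*, 1:17–35, 2000.

[3] J.R. BROWN. Approximation theorems for Markov operators. *Pacific Journal of Mathematics*, 16:13–23, 1966.

[4] H.T. BÙI, M.N. BÙI, and C. CLASON. Variational analysis in spectral decomposition systems. Preprint, University of Graz.

[5] D. DRUSVYATSKIY and C. PAQUETTE. Variational analysis of spectral functions simplified. *Journal of Convex Analysis*, 25:119–134, 2018.

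[6] T. FACK and H. KOSAKI. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific Journal of Mathematics*, 123:269–300, 1986.

[7] I.C. GOHBERG and M.G. KREIN. *Introduction to the Theory of Linear Nonselfadjoint Operators.* American Mathematical Society, Providence, 1969.

[8] P.R. HALMOS. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2:125–134, 1950.

[9] A.S. LEWIS. Nonsmooth analysis of eigenvalues. *Mathematical Programming*, 84:1–24, 1999.

[10] A.S. LEWIS and H.S. SENDOV. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13:213–241, 2005.

[11] A.S. MARKUS. The eigen- and singular values of the sum and product of linear operators. *Russian Mathematical Surveys*, 19(4):91–120, 1964.

[12] B.S. MORDUKHOVICH. *Variational Analysis and Generalized Differentiation I: Basic Theory.* Springer, Berlin, 2006.

[13] B. SIMON. *Trace Ideals and Their Applications.* American Mathematical Society, Providence, second edition, 2005.

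[14] M. TAKESAKI. *Theory of Operator Algebras I.* Springer, New York, 1979.
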